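# Softmax Transformers Attain the Bayes Error of In-Context Linear Classification at Doubly Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Cao (2026) showed that a softmax attention layer can perform one step of normalized gradient descent on an in-context classification loss. We ask how much statistical progress a layer can make at best. For $n$ Gaussian examples in dimension $d$, an explicit scalar recursion gives the optimal error at depth $L$, including its leading constant. This error has order $(d/n)^{1-2^{-L}}$. The lower bound covers every model that reads the examples through a limited number of matrix–vector products per layer, with arbitrary weights and exact arithmetic. Attention-only softmax transformers with a bounded number of heads attain it. The limit of the recursion is the Bayes error. In this class, $\log_2\log(n/d)+O(1)$ layers are therefore necessary and sufficient for Bayes-optimal classification.

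## 1 Introduction

In-context learning is often explained by showing that a transformer can run a familiar optimizer on its prompt (von Oswald et al., 2023; Bai et al., 2023). For linear classification, Zhang and Cao (2026) found an exact correspondence of this kind: a softmax head computes the normalized gradient of the exponential loss. Their looped model approaches the maximum-margin classifier, and they report error $\tilde O(d/n)$ at depth $\tilde O(n/d)$.

Such a construction leaves two questions open. How many layers does the task require? How accurate can attention be when it need not imitate a given optimizer? We answer both for isotropic Gaussian features, the distribution on which Zhang and Cao train their model. The contributions are as follows.

- We prove a lower bound $e_L\asymp(d/n)^{1-2^{-L}}$ on the error at depth $L$, with its exact constant and a failure probability independent of $n$. It covers first-order methods and attention models in which the examples do not attend to one another through their feature vectors.
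- We show that the single-head layer of Zhang and Cao attains this rate when its scalars and mask vary with the layer. A bounded number of heads attains the constant as well, without feed-forward blocks.
- We prove that $e_\infty$ is the Bayes error throughout $d\le n\le e^d$. For $n\gg d$ it corresponds to test error about $0.442\,d/n$. The maximum-margin classifier has constant about $0.50$ (Aubin et al., 2020, taking $d\to\infty$ before $n/d\to\infty$).

**Notation.** We write $\alpha=n/d\ge1$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\lambda=\phi/\Phi$. The projections onto a subspace $U$ and onto its orthogonal complement are $P_U$ and $P_U^\perp$. Positive constants $c,C$ may change between lines, and $\asymp$ means equality up to such constants. They are absolute except in the proof of Proposition C.1, where they may depend on the fixed layers being constructed.

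## 2 Related works

**In-context classification.** Bai et al. (2023) approximate gradient descent for logistic regression with ReLU attention. Rysmakhanov et al. (2026) derive high-dimensional predictions for a linear-attention classifier. Barnfield et al. (2026) obtain Bayes optimality for cross-attention on a multimodal task, letting first the context length and then the depth diverge. We study the optimal joint dependence on these two resources.

**Optimal first-order methods.** Our recursion is the state evolution of Bayes approximate message passing (Rangan, 2011). Celentano et al. (2020) and Montanari and Wu (2022) proved its optimality among Lipschitz first-order methods when $n/d$ and the number of iterations are fixed. In that regime, its fixed point is the Bayes error predicted by Opper and Haussler (1991) and established by Barbier et al. (2019). These results do not cover, for example, $n=d^2$, growing depth or unbounded attention logits. Ours do.

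**Localization.** Concentrating on examples near the current boundary is a classical idea (Balcan et al., 2007). Matsumoto and Mazumdar (2022) obtained the exponent $1-2^{-L}$, up to logarithmic factors, as an upper bound for binary iterative hard thresholding. Theorem 4.1 shows that this exponent is optimal for dense targets.

**Proof techniques.** We use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011), the matrix–vector query model (Simchowitz et al., 2018), the observation process of stochastic localization (Eldan, 2013), and the idea of simplifying a posterior by revealing a few extra observations (Montanari, 2008).

## 3 Problem setups

**In-context weight prediction.** The target $\theta^*$ is uniform on $\mathbb S^{d-1}$. The features $x_1,\dots,x_n$ are independent $N(0,I_d)$ vectors, and $y_i=\operatorname{sign}\langle x_i,\theta^*\rangle$. Let $Z\in\mathbb R^{n\times d}$ have rows $z_i=y_ix_i$. The error of a prediction $\hat\theta$ is the angle $\angle(\hat\theta,\theta^*)$, which equals $\pi$ times its test error.

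**Transformers with softmax attention.** A head with query $u$, whose mask admits the positions $I\subseteq[n]$, returns
$$
\operatorname{att}_I(u)=\frac{\sum_{i\in I}e^{-\langle u,z_i\rangle}z_i}{\sum_{i\in I}e^{-\langle u,z_i\rangle}}.
$$
We omit $I$ when $I=[n]$. In our constructions the query token holds several registers in $\mathbb R^d$, initially zero. Each head uses a fixed linear combination of the registers as its query. The residual connection adds fixed multiples of the head outputs to the registers, and one register is the final output.

This is an attention-only transformer whose weight blocks are multiples of $I_d$. With one register and one head, a layer is
$$
\theta\longmapsto\theta+a\operatorname{att}_I(\beta\theta).\tag{1}
$$
For $I=[n]$, this is the layer of Zhang and Cao.

**A larger model class.** The lower bound allows much more.

**Definition 3.1.** An *$(L,H)$-reader* runs for $L$ rounds. In each round it chooses $H$ *right queries* $u\in\mathbb R^d$ and receives the vectors $Zu$. It then chooses $H$ *left queries* $w\in\mathbb R^n$ and receives the vectors $Z^\top w$. Each batch of queries, and the output, may be any randomized measurable function of the earlier answers.

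A head costs one query of each kind. Readers thus include cross-attention models with any attention nonlinearity, any masks and any feed-forward blocks on the query tokens. They also include $L$ chain-of-thought steps of a one-layer transformer, and $L$ gradient steps with momentum on any margin loss. Using tokens $(x_i,y_i)$ changes nothing, since the signs $y_i$ are independent of $(Z,\theta^*)$.

Every transformer in the architecture of Zhang and Cao whose top-left key–query blocks vanish is an $(L,2)$-reader, whatever its other weights. Indeed, by induction all context tokens have the same attention weights and receive the same update. This includes all the models that they construct or obtain in their training theorem.

## 4 Main results

### 4.1 Overview of theoretical results

For $\rho\ge0$, put $q=\rho/(1+\rho)$ and
$$
F(\rho)=\sqrt{\frac{2(1+\rho)}{\pi}}\;\mathbb E\,\lambda(\sqrt q\,g),\qquad g\sim N(0,1).
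$$
The *depth law* is
$$
\rho_0=0,\qquad \rho_{l+1}=\alpha F(\rho_l),\qquad e_L=\operatorname{arccot}\sqrt{\rho_L}.\tag{2}
$$
By Lemma E.1, $\rho_L$ increases to a limit $\rho_\infty$, and for $1\le L\le\infty$,
$$
e_L\asymp\alpha^{-(1-2^{-L})},\qquad e_L\le(C\alpha)^{2^{-L}}e_\infty.\tag{3}
$$
Let $\kappa=\sqrt{2/\pi}\,\mathbb E\lambda(g)\approx0.72$. As $\alpha\to\infty$, uniformly in $L$,
$$
e_L=(1+o(1))\,\frac1{\kappa\alpha}\Big(\frac{\pi\kappa^2\alpha}{2}\Big)^{2^{-L}}.\tag{4}
$$
Theorem 4.1 shows that readers cannot improve on $e_L$. Theorems 4.2 and 4.3 show that softmax attention attains it. Theorem 4.4 identifies $e_\infty$ as the Bayes error.

### 4.2 No reader improves on the depth law

**Theorem 4.1.** For all $n\ge d$, all $\eta\in(0,1)$ and every $(L,H)$-reader,
$$
\mathbb P\big(\angle(\hat\theta,\theta^*)<(1-\eta)e_L\big)\le\frac{CHL^2}{\eta^2d}.
$$

Thus at fixed depth, no number $o(d)$ of heads can replace one missing layer. The proof has three steps.

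**Step 1.** We track the squared cotangent $\rho$ of the angle between $\theta^*$ and the span of all known vectors.

**Step 2.** We show that the reader sees the margins $Z\theta^*$ only through a Brownian observation run until time $\rho$, together with a few exact linear measurements.

**Step 3.** Exact measurements barely move the mean of a strongly log-concave posterior. Bessel's inequality then bounds the next value of $\rho$ by approximately $\alpha F(\rho)$.

### 4.3 Softmax attention attains the depth law

**Theorem 4.2.** For all $n\ge d$ and $L\ge1$, there are $L$ layers of the form (1) whose output satisfies
$$
\angle(\hat\theta,\theta^*)\le C(d/n)^{1-2^{-L}}
$$
with probability at least $1-CL^3/d$.

The construction takes $a=1/\beta$. For infinitely many Gaussian examples, $u+\operatorname{att}(u)$ is parallel to $\theta^*$ for every $u$. A layer therefore removes the old error and leaves only sampling noise. If the old error is $e$, the head can concentrate on the roughly $ne$ examples nearest the boundary. The new error then has order $\sqrt{de/n}$.

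**Theorem 4.3.** For every $\eta\in(0,1)$ there are $H$ and $d_0$ with the following property. Let $d\ge d_0$, $n\ge d$ and $1\le L\le d^{1/4}$. Some $L$-layer softmax transformer, with at most $H$ heads per layer and $H$ registers, satisfies
$$
\mathbb P\big(\angle(\hat\theta,\theta^*)\le(1+\eta)e_L\big)\ge1-\eta.
$$
If $H$ and $d_0$ may also depend on $L$, no masks are needed.

### 4.4 Doubly logarithmic depth reaches the Bayes error

**Theorem 4.4.** Let $d\to\infty$ with $d\le n\le e^d$. For every $\eta>0$ and every estimator, without any computational restriction,
$$
\mathbb P\big(\angle(\hat\theta,\theta^*)<(1-\eta)e_\infty\big)\to0.
$$

Combining Theorems 4.1 and 4.3 with (3) gives the depth needed to reach this error.

**Corollary 4.5.** Let $d\to\infty$ with $d\le n\le e^d$, and fix $\eta\in(0,1)$ and $A\ge1$.

1. A softmax transformer of depth $\log_2\log(2\alpha)+O_\eta(1)$, with $O_\eta(1)$ heads and width $O_\eta(d)$, has error at most $(1+\eta)e_\infty$ with probability at least $1-\eta$.
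2. There is $C_A$ such that every reader with $L\le\log_2\log(2\alpha)-C_A$ and $H=o(d/\log^2d)$ has error greater than $Ae_\infty$ with probability tending to one.

## 5 Conclusions and limitations

Recursion (2) determines how depth and context length trade off for readers, and softmax attention is optimal among them. Three limitations remain. First, the lower bound excludes general feature-based attention among the context tokens, so we have not shown that unrestricted self-attention obeys the same law. Second, the results concern isotropic Gaussian features. Third, the optimal weights are constructed, and we do not prove that training finds them.

---

Throughout the appendices we write $\theta=\theta^*$ and $Z=t\theta^\top+G$. Given $\theta$, the entries of $t$ are independent half-normal variables. The rows $G_i$ are standard Gaussian vectors in $\theta^\perp$, independent of one another and of $t$.

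## A Proof of Theorem 4.1

Let $\delta$ be a small absolute multiple of $\eta$, and put $N=2HL+1$. We may assume $N\le\delta d/2$, since otherwise the bound is trivial.

### A.1 An exact description of the reader

Process the queries one at a time, treating the output as a final right query. Maintain subspaces $U\subset\mathbb R^d$ and $W\subset\mathbb R^n$, initially zero. Replace each query by its normalized component orthogonal to $U$ or $W$, and skip it if that component vanishes.

- A *right step* adds its query $u$ to $U$.
- A *left step* adds its query $w$ to $W$, records $Z^\top w$, and adds to $U$ the unit vector $u$ along $P_U^\perp Z^\top w$.

Both steps also record $Zu$ and $\langle\theta,u\rangle$. This transcript determines all the reader's answers, and the reader ignores its extra entries. There are at most $N$ steps, and $Z^\top W\subseteq U$ after each.

Define $\rho$, $v$ and $x$ by
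$$
\|P_U^\perp\theta\|^2=\frac1{1+\rho},\qquad v=\sqrt{1+\rho}\,P_U^\perp\theta,\qquad x=\sqrt{1+\rho}\,Zv=(1+\rho)(t-ZP_U\theta).\tag{5}
$$
Then $x\perp W$. Initially $\rho=0$ and $x=t$. At the end, $\angle(\hat\theta,\theta)\ge\operatorname{arccot}\sqrt\rho$.

**Lemma A.1.** Let $B$ be a standard Brownian motion in $\mathbb R^n$, independent of $t$, and let $Y(s)=st+B(s)$. The transcript can be generated, with its correct joint law with $t$, from independent randomness, the numbers $\langle w,t\rangle$ for its left queries, and the path of $Y$ up to the current value of $\rho$.

In this construction, a step starting at $\rho$ increases it by
$$
\frac{\langle w,t-B(\rho)\rangle^2}{\chi^2}\quad\text{(left step)},\qquad\frac{(1+\rho)\xi^2}{\chi^2}\quad\text{(right step)}.\tag{6}
$$
Here $\xi$ is a fresh standard normal variable, and $\chi^2$ is a fresh chi-square variable with $d-1-\dim U$ degrees of freedom.

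*Proof.* We use two properties of the true experiment.

(a) Given $\theta$, $t$ and the transcript, $P_W^\perp ZP_{U+\mathbb R\theta}^\perp$ is a standard Gaussian matrix between these subspaces. This holds because the transcript reveals only adaptively chosen products $Gu$ and $G^\top w$.

(b) Given $t$ and the transcript, $v$ is uniform on the unit sphere of $U^\perp$. We verify this by induction. Primes denote values after a step.

In a left step, $P_UZ^\top w$ is already known. By (a),
$$
P_U^\perp Z^\top w=\xi v+\chi e,\qquad\xi=\langle w,x\rangle/\sqrt{1+\rho},
$$
where $e$ is a uniform unit vector orthogonal to $U$ and $\theta$, independent of $\chi$. Hence
$$
u=\frac{\xi v+\chi e}{\sqrt{\xi^2+\chi^2}}.\tag{7}
$$
By (b), $(u,v')$ is a uniform orthonormal pair in $U^\perp$, independent of $(t,\xi,\chi)$ given the transcript.

In a right step, (b) gives (7) with a fresh standard normal $\xi$ and some unit $e$ orthogonal to $U$ and $\theta$. Here too $v'$ is uniform in $(U')^\perp$, independently of $(t,\xi,\chi)$.

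In both cases put $\beta=\sqrt{1+\rho}\,\xi/\chi$. The vector $\sqrt{1+\rho}\,v-\beta e$ lies in $U'+\mathbb R\theta$, is orthogonal to $U'$, and has inner product one with $\theta$. It therefore equals $\sqrt{1+\rho'}\,v'$. By (a), $P_{W'}^\perp Ze=P_{W'}^\perp g$ for a fresh standard Gaussian vector $g$. Consequently,
$$
\rho'=\rho+\beta^2,\qquad x'=P_{W'}^\perp(x-\beta g).\tag{8}
$$
Since $g$ is fresh, (b) persists.

It remains to generate the recorded entries. We have $\langle\theta,u\rangle=\langle v,u\rangle/\sqrt{1+\rho}$, and $P_{W'}Zu$ is known. By (5) and (7), $P_{W'}^\perp Zu$ is a known affine function of $P_{W'}^\perp(\beta t+g)$. Generate $\beta t+g$ as
$$
\big(Y(\rho+\beta^2)-Y(\rho)\big)/\beta,
$$
using independent noise if $\beta=0$. By (5), the only other dependence on $t$ is through $\langle w,t\rangle$.

With this choice, (8) gives $x=P_W^\perp(t-B(\rho))$ by induction. Formula (6) follows. ∎

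### A.2 Progress in one round

We work in the construction of Lemma A.1. Let $R_l$ be the value of $\rho$ just before the left steps of round $l+1$, and let $R_L$ be its final value. Let $\mathcal E$ be the event that every $\chi$ in (6) is at least $(1-\delta)\sqrt d$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le CN/(\delta^2d)$.

**Lemma A.2.** Let $r\ge0$ and $r'=\alpha F(r)/(1-2\delta)^2$. If $r'\ge r$, then
$$
\mathbb P(\mathcal E,\ R_l\le r,\ R_{l+1}>r')\le\frac{CN}{\delta^2d}.
$$

*Proof.* Given $Y$ on $[0,r]$, the density of $t$ on the positive orthant is proportional to
$$
\exp\big(-(1+r)\|t\|^2/2+\langle Y(r),t\rangle\big).
$$
Let $m$ be its mean. The formula for the mean of a truncated normal gives
$$
t-B(r)=M+(1+r)(t-m),\qquad M_i=\sqrt{1+r}\,\lambda\Big(\frac{Y_i(r)}{\sqrt{1+r}}\Big).
$$
The $M_i$ are independent. By (19), $\mathbb EM_i^2=F(r)$ and $\mathbb EM_i^4\le C(1+r)F(r)$. Therefore
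$$
\mathbb E\big(\|M\|-\sqrt{nF(r)}\big)^2\le\frac{\operatorname{Var}\|M\|^2}{nF(r)}\le C(1+r).\tag{9}
$$

Let $W$ span the left queries of rounds $1,\dots,l+1$. On $\{R_l\le r\}$, they are chosen using only $Y$ on $[0,r]$, independent randomness and earlier linear measurements of $t$. Apply Lemma E.2 to this procedure, stopped if it needs $Y$ beyond time $r$ before choosing them. This gives
$$
\mathbb E\big[(1+r)^2\|P_W(t-m)\|^2;\ R_l\le r\big]\le4N(1+r).\tag{10}
$$

Each left query $w_j$ is determined at the stopping time $\sigma_j$ at which its batch begins. By the strong Markov property and Doob's inequality,
$$
\zeta_j=\sup_{s\le r'}|\langle w_j,B(\sigma_j+s)-B(\sigma_j)\rangle|
$$
satisfies $\mathbb E\zeta_j^2\le4r'$.

On the event in the lemma, sum (6) up to and including the first step that takes $\rho$ above $r'$. All these steps start at $\rho\le r'$, and their left queries have $\sigma_j\le r$. Replacing $B(\rho)$ by $B(r)$ thus changes each inner product by at most $2\zeta_j$. The $w_j$ are orthonormal, so
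$$
(1-\delta)\sqrt{dr'}\le\|M\|+(1+r)\|P_W(t-m)\|+2\Big(\sum_{\rm left}\zeta_j^2\Big)^{1/2}+\Big((1+r')\sum_{\rm right}\xi_j^2\Big)^{1/2}.
$$
Subtract $\sqrt{nF(r)}=(1-2\delta)\sqrt{dr'}$. By (9) and (10), the remainder on the right has second moment at most $CN(1+r')$ on $\{R_l\le r\}$. Markov's inequality and $r'\ge2/\pi$ finish the proof. ∎

*Proof of Theorem 4.1.* Set $r_0=\delta^2$ and $r_{l+1}=\alpha F(r_l)/(1-2\delta)^2$. This sequence increases. The first right queries are independent of $\theta$, so $\mathbb P(R_0>r_0)\le2H/(\delta^2d)$. Lemma A.2 and a union bound give
$$
\mathbb P(R_L>r_L)\le\frac{CLN}{\delta^2d}.
$$
By Lemma E.1, $\log(r_1/\rho_1)\le C\delta$ and
$$
\log(r_{l+1}/\rho_{l+1})\le C\delta+\tfrac12\log(r_l/\rho_l).
$$
Hence $r_L\le e^{C\delta}\rho_L$. Concavity of the arctangent gives $\operatorname{arccot}\sqrt{r_L}\ge e^{-C\delta}e_L\ge(1-\eta)e_L$. ∎

## B Proof of Theorem 4.2

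The claim is trivial for bounded $\alpha$ or $d$, so assume $\alpha\ge16$ and $d\ge3$. We may also assume $L\le\lceil\log_2\log_2\alpha\rceil$. Further layers change the claimed rate by at most a factor of two, and can be given zero weights.

Choose disjoint blocks $I_l$ of sizes $k_l=\lfloor2^{l-L-1}n\rfloor\ge d$. Define
$$
u_0=0,\qquad u_l=\kappa_l\big(u_{l-1}+\operatorname{att}_{I_l}(u_{l-1})\big),
$$
with positive constants $\kappa_l$ chosen below. The rescaled vectors $u_l/(\kappa_1\cdots\kappa_l)$ follow (1) with $\beta=1/a=\kappa_1\cdots\kappa_{l-1}$.

**One layer.** Put $\psi(\gamma)=\lambda(-\gamma)$. For $\gamma\ge0$, we have $\psi(\gamma)\asymp1+\gamma$ and $0\le\gamma\psi'(\gamma)/\psi(\gamma)\le1$.

Fix $u=\gamma\theta+\nu$ with $\nu\perp\theta$ and $s=\|\nu\|\le1$. Take a fresh block of size $k\ge cd(1+\gamma)$. The weights $w_i=e^{-\gamma t_i-\langle\nu,G_i\rangle}$ satisfy
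$$
\mathbb Ew_i=\sqrt{\tfrac2\pi}\,\frac{e^{s^2/2}}{\psi(\gamma)},\qquad
\mathbb Ew_i^2=\sqrt{\tfrac2\pi}\,\frac{e^{2s^2}}{\psi(2\gamma)},\qquad
\mathbb Ew_i(t_i+\gamma)=\sqrt{\tfrac2\pi}\,e^{s^2/2}.
$$
Each corresponding sum over the block has relative variance $O((1+\gamma)/k)=O(1/d)$.

The part of $u+\operatorname{att}_I(u)$ orthogonal to $\theta$ is $\sum_iw_i(G_i+\nu)/\sum_iw_i$. Along $\nu$, its numerator has mean zero and variance $O(k/(1+\gamma))$. Given the weights, the numerator's other coordinates are independent $N(0,\sum_iw_i^2)$ variables.

Let $\delta\in(0,1)$. By Chebyshev's inequality, except with probability $C/(\delta^2d)$, the parameters after a layer with multiplier $\kappa_l$ satisfy, within factors $e^{\pm\delta}$,
$$
\gamma'=\kappa_l\psi(\gamma),\qquad (s')^2=\kappa_l^2\,\frac dk\sqrt{\frac\pi2}\,e^{s^2}\frac{\psi(\gamma)^2}{\psi(2\gamma)}.\tag{11}
$$

**All layers.** Let $(\bar\gamma_l,\bar s_l)$ follow (11) exactly from $(0,0)$. Choose $\kappa_l$ so that $\bar s_l=1/2$. Then
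$$
\bar\gamma_l^2\asymp(k_l/d)(1+\bar\gamma_{l-1}).
$$
Induction gives $1+\bar\gamma_{l-1}\le Ck_l/d$, so the blocks are large enough. Since $\sum_jj2^{-j}<\infty$,
$$
\bar\gamma_L\asymp\prod_{l=1}^L(k_l/d)^{2^{l-L-1}}\asymp\alpha^{1-2^{-L}}.
$$

Suppose $6L\delta\le1$ and no layer fails. The bound on $\gamma\psi'/\psi$ gives $|\log(\gamma_l/\bar\gamma_l)|\le l\delta$. For $D_l=|\log(4s_l^2)|$, we have $D_1\le\delta$. As long as $D_{l-1}\le1$, formula (11) gives $D_l\le3L\delta+D_{l-1}/2$. Thus, except with probability $CL/(\delta^2d)$,
$$
|\log(\gamma_L/\bar\gamma_L)|\le L\delta,\qquad|\log(4s_L^2)|\le6L\delta.\tag{12}
$$
Taking $\delta=1/(6L)$ proves the theorem. ∎

## C Proof of Theorem 4.3

To attain the exact constant, the last layers must reuse the same examples. An example then affects its own later logits, and exponentiation could amplify this effect. We arrange that the feedback can only decrease an unnormalized attention weight.

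**Proposition C.1.** Fix $K\ge1$ and $\eta>0$, and let $d\to\infty$ with $n\ge d$. Assume one of the following:

- $u_0=0$ and $\gamma_0=0$.
- $u_0$ is independent of $Z$ given $\theta$. For deterministic $\gamma_0\to\infty$ with $\gamma_0=O(\alpha)$, both $\langle u_0,\theta\rangle/\gamma_0$ and $\|P_\theta^\perp u_0\|$ tend to one in probability.

Along a subsequence, there are $K$ unmasked layers with a fixed number of heads and registers, and deterministic $\gamma_1,\dots,\gamma_K$, such that
$$
e^{-\eta}\le\frac{\gamma_{l+1}^2}{\alpha F(\gamma_l^2)}\le e^\eta\tag{13}
$$
and their output $u_K$ satisfies $\cot\angle(u_K,\theta)/\gamma_K\to1$ in probability.

*Proof.* Put $N_l=n/(1+\gamma_l)$. Relation (13) implies $N_{l+1}\asymp\sqrt{dN_l}$. Along a subsequence we are therefore in one of two cases:

- **Case I:** $N_l/d\to\infty$ for every $l$.
- **Case II:** $N_l\asymp d$ for every $l$.

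We pass to further subsequences so that the bounded deterministic ratios below converge. All limits of random quantities are in probability.

The layer producing $u_{l+1}$ computes one product $Z^\top w_l$, where $w_l$ depends on $Zu_0,\dots,Zu_l$. Write $\nu_j=P_\theta^\perp u_j$ and $\hat w_k=w_k/\sqrt{N_k}$. If $u_0=0$, omit the index $0$ from the families $\nu_j,q_j,b_j,h_j,y_j$ below, and take $f_0=1$, computed by one head with zero query.

**Step 1: Gaussian conditioning.** Let $(q_j)$ and $(p_k)$ be the Gram–Schmidt bases of $(\nu_j)$ and $(w_k)$. Reveal $Gq_0,G^\top p_0,Gq_1,\dots$ in order. Conditioning gives independent standard Gaussian vectors $b_j\in\mathbb R^n$ and $a_k\in\theta^\perp$, each independent of $t$ and the preceding steps, with
$$
Gq_j=b_j+\sum_{k<j}\big(\langle a_k,q_j\rangle-\langle b_j,p_k\rangle\big)p_k,
$$
$$
G^\top p_k=a_k+\sum_{j\le k}\big(\langle b_j,p_k\rangle-\langle a_k,q_j\rangle\big)q_j.
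$$
The variables $\langle b_j,p_k\rangle$ for $k<j$, and $\langle a_k,q_j\rangle$ for $j\le k$, are standard normal. Hence
$$
\begin{aligned}
G\nu_l&=\sum_{j\le l}\langle q_j,\nu_l\rangle b_j+\sum_{k<l}\big(\langle a_k,\nu_l\rangle+O_P(\|\nu_l\|)\big)p_k,\\
G^\top w_l&=\sum_{k\le l}\langle p_k,w_l\rangle a_k+\sum_{j\le l}\big(\langle b_j,w_l\rangle+O_P(\|w_l\|)\big)q_j.
\end{aligned}\tag{14}
$$

**Step 2: Induction hypothesis.** Suppose $u_0,\dots,u_l$ have been constructed and satisfy:

1. $\langle u_j,\theta\rangle=(1+o_P(1))\gamma_j$ for $j\le l$.
2. $\big\|\nu_j-d^{-1/2}\sum_{k<j}\langle p_k,\hat w_{j-1}\rangle a_k\big\|\to0$ for $1\le j\le l$.
3. The Gram matrix of $\hat w_0,\dots,\hat w_{l-1}$ has a deterministic positive definite limit with unit diagonal. These vectors are entrywise positive with probability tending to one.

Then the Gram matrix of the $\nu_j$ also has a positive definite limit with unit diagonal. Write it as $TT^\top$, where $T_{jk}=\lim\langle\nu_j,q_k\rangle$. By (14),
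$$
Zu_j=\langle u_j,\theta\rangle t+\sum_{k\le j}\langle\nu_j,q_k\rangle b_k+\sqrt d\Big(\hat w_{j-1}+\sum_{k<j}o_P(1)\hat w_k\Big),\tag{15}
$$
with $\hat w_{-1}=0$. Each $o_P(1)$ here is a scalar shared by all examples.

We now describe the limit of a row of (15). Let $\iota=\lim(1+\gamma_l)^{-1}$ and $c_j=\lim\gamma_j/(1+\gamma_l)$. Either $\iota>0$ or $c_l=1$. Give $(\tau,b)$ the measure
$$
d\mu=\sqrt{2/\pi}\,e^{-\iota^2\tau^2/2}\,\mathbf 1_{\tau>0}\,d\tau\times N(0,I),
$$
where $\tau$ represents $(1+\gamma_l)t_i$. Put
$$
g=Tb,\qquad h_j=c_j\tau+g_j,\qquad y_j=h_j+\omega_jf_{j-1}(h).
$$
Here $\omega_0=0$, $\omega_j=\lim\sqrt{d/N_{j-1}}$, and $f_{j-1}>0$ is the function of $h_0,\dots,h_{j-1}$ chosen at the earlier layer. The map $h\mapsto y$ is a triangular bijection. In Case I it is the identity.

**Step 3: Choosing the heads.** Let $\mu_0$ be the law of $(\tau,b)$ with $\tau=0$ and $b$ standard Gaussian. Since $y\ge h$, each $e^{-\langle\beta,y\rangle}$ with all $\beta_j>0$ belongs to $L^4(\mu+\mu_0)$. Their span is dense among the functions of $y$ in this space. Indeed, an annihilating function defines a signed measure whose Laplace transform vanishes on an open set.

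Let $q_*=\lim\gamma_l^2/(1+\gamma_l^2)$ and $f^*=\lambda(\sqrt{q_*}\,h_l)$. Approximate $\sqrt{f^*}$ in $L^4$ by a finite sum of these exponentials. Square the sum, and add a small multiple of the square of each exponential. The result approximates $f^*$ in $L^2(\mu+\mu_0)$ and is a positive definite quadratic form in the exponentials. After normalization it has the form
$$
f_l=\sum_mC_me^{-\langle\beta_m,y\rangle},\qquad\int f_l^2\,d\mu=1.
$$
It stays positive everywhere under small changes of the coefficients $C_m$.

Define
$$
\gamma_{l+1}=\sqrt{2\alpha(1+\gamma_l)/\pi}\int f_l\,d\mu_0.
$$
If $f_l$ were exactly the normalized $f^*$, formula (19) would give $\gamma_{l+1}^2/(\alpha F(\gamma_l^2))\to1$. A sufficiently accurate approximation therefore gives (13).

Set
$$
v_m=\sum_{j\le l}\beta_{mj}u_j,\qquad s_m=\int e^{-\langle\beta_m,y\rangle}d\mu,\qquad D_j=\int\frac{\partial f_l}{\partial h_j}\,d\mu,
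$$
and define
$$
u_{l+1}=\sqrt{N_l/d}\,\Big(\sum_mC_ms_m\operatorname{att}(v_m)-\sum_{j\le l}D_ju_j\Big).\tag{16}
$$
All coefficients are deterministic. Store $u_0$ and each layer's combined head output in separate registers. Every $u_j$ is then a fixed linear combination of registers, and one further register accumulates $u_K$.

With $E_m=\exp(-Zv_m)$ entrywise, (16) becomes
$$
u_{l+1}=\frac{Z^\top w_l-N_l\sum_jD_ju_j}{\sqrt{dN_l}},\qquad w_l=\sum_m\tilde C_mE_m,\qquad\tilde C_m=\frac{C_ms_mN_l}{\sum_iE_{mi}}.
$$

**Step 4: Convergence of averages.** By (15), the coefficient of $\sqrt d\,\hat w_k$ in $Zv_m$ is $\beta_{m,k+1}+o_P(1)>0$. Thus the feedback in $Zv_m$ is nonnegative. With probability tending to one, for all $i$,
$$
E_{mi}\le\exp\Big(-c\gamma_lt_i+C\sum_j|b_{ji}|\Big).\tag{17}
$$
Any fixed positive power of this bound, multiplied by a polynomial in $(1+\gamma_l)t_i$ and the $b_{ji}$, has expectation $O(N_l/n)$.

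Applying (15) recursively, $E_{mi}$ and the earlier $w_{ki}$ are continuous functions of the independent rows $((1+\gamma_l)t_i,(b_{ji})_j)$ and of finitely many convergent scalars. Bracket such a function by its supremum and infimum over a small neighborhood of the limiting scalars. Chebyshev's inequality applies to the brackets because $N_l\to\infty$. Shrinking the neighborhood and using dominated convergence shows that $N_l^{-1}\sum_i$ converges to $\int d\mu$ for every such function dominated as in (17).

In particular, $\tilde C_m\to C_m$, so $w_l$ is positive with probability tending to one. Also $\|\hat w_l\|\to1$.

In Case I, $\langle\hat w_l,\hat w_k\rangle=O_P(\sqrt{N_l/N_k})\to0$ for $k<l$. In Case II, the measures at different layers agree up to rescaling. The limiting Gram matrix is then that of positive multiples of $f_0,\dots,f_l$ in $L^2(\mu)$. These functions are linearly independent, because each $f_k$ with $k\ge1$ depends on $h_k$ and its predecessors do not. This proves hypothesis 3 at the next layer.

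**Step 5: The orthogonal component.** By (14), hypothesis 2 follows if
$$
R_j:=\langle b_j,w_l\rangle-N_l\sum_kD_k\langle q_j,\nu_k\rangle=o_P(\sqrt{dN_l})\qquad(j\le l).
$$
In Case II, Gaussian integration by parts gives $\int b_jf_l\,d\mu=\sum_kT_{kj}D_k$. Hence $R_j=o_P(N_l)$, which suffices.

Case I needs the exact normalization of softmax. Here $D_k=-\sum_mC_ms_m\beta_{mk}$, so
$$
R_j=\sum_m\tilde C_m\sum_iE_{mi}\big(b_{ji}+\langle q_j,v_m\rangle\big).
$$
The feedback in $(Zv_m)_i$ lies between $0$ and $C\sqrt{d/N_{l-1}}\sum_{k<l}w_{ki}$, and is absent if $l=0$. By (17), deleting it changes $R_j$ by $O_P(N_l\sqrt{d/N_{l-1}})=O_P(d)$.

After this deletion, each inner sum has the form
$$
\sum_i\exp\Big(-a\gamma_lt_i-\sum_k\xi_kb_{ki}\Big)(b_{ji}+\xi_j).
$$
With probability tending to one, $(a,\xi)$ lies in a fixed compact box on which $a>0$. For fixed parameters, this sum and each of its parameter derivatives have mean zero and variance $O(N_l)$. The Sobolev inequality on the box bounds its supremum by $O_P(\sqrt{N_l})$. Therefore $R_j=O_P(d+\sqrt{N_l})=o_P(\sqrt{dN_l})$.

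**Step 6: The signal.** Step 4 and integration by parts in $\tau$ give
$$
\frac1n\Big(\langle t,w_l\rangle-N_l\sum_jD_j\langle u_j,\theta\rangle\Big)\to\int(\iota^2\tau f_l-\partial_\tau f_l)\,d\mu=\sqrt{\frac2\pi}\int f_l\,d\mu_0.
$$
Since $n/\sqrt{dN_l}=\sqrt{\alpha(1+\gamma_l)}$, this proves hypothesis 1 and completes the induction. ∎

*Proof of Theorem 4.3.* It suffices to show that every admissible sequence $(d,n,L)$ with $d\to\infty$ has a subsequence on which a fixed $H$ works. Indeed, if the theorem failed, counterexamples for $H=d_0=1,2,\dots$ would form a sequence with no such subsequence. It also suffices to obtain error $(1+O(\eta))e_L$ for small $\eta$.

If $L$ is constant along a subsequence, apply Proposition C.1 with $K=L$ and $u_0=0$. Lemma E.1 gives $\gamma_L^2\ge e^{-2\eta}\rho_L$. No masks are used, which also proves the last assertion of the theorem.

If $L\to\infty$ and $\alpha$ is bounded, (3) gives a fixed $K$ with $e_K\le(1+\eta)e_L$. Use $K$ layers as above.

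Finally, suppose $L,\alpha\to\infty$. Spend $L-K$ layers on the construction of Appendix B, using only $\lfloor\eta n\rfloor$ examples. Take $\delta=d^{-1/3}$ in (12). Since $L\le d^{1/4}$, twice the resulting vector is a valid $u_0$ for Proposition C.1 on the remaining examples. By (3), $\gamma_0^2\ge c\eta^2\rho_{L-K}$.

For $\Delta_l=\max\{0,\log(\rho_{L-K+l}/\gamma_l^2)\}$, Lemma E.1 and (13) give
$$
\Delta_{l+1}\le\Delta_l/2+O(\eta).
$$
Choosing $K$ large in terms of $\eta$ yields $\Delta_K=O(\eta)$. ∎

## D Proof of Theorem 4.4

Write $\theta=\Theta/\|\Theta\|$ with $\Theta\sim N(0,I_d/d)$. Give the estimator $k$ further observations $(a_j,\langle a_j,\Theta\rangle)$, with independent standard Gaussian $a_j$. The posterior of $\Theta$ is log-concave. Let $m$ and $\Sigma$ be its mean and covariance, and put
$$
\varepsilon^2=\operatorname{tr}\Sigma,\qquad\rho=\|m\|^2/\varepsilon^2.
$$
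The product $\varepsilon^2(1+\rho)$ is the posterior mean of $\|\Theta\|^2$. It tends to one in $L^1$, and by Jensen's inequality its negative moments of each fixed order are eventually bounded.

**Step 1: Flattening the posterior.** With probability at least $1-e^{-s}$, every homogeneous halfspace consistent with the examples has error at most $C(d+s)/n$ (Balcan and Long, 2013). A consistent unit vector $\tilde\theta$ therefore satisfies $\mathbb E\|\tilde\theta-\theta\|^2\le C/\alpha^2$.

Let $A$ have rows $a_1,\dots,a_5$. The estimate $\tilde\theta\,\|A\Theta\|/\|A\tilde\theta\|$ has mean squared error at most $C/\alpha^2$, because $\mathbb E\|A\tilde\theta\|^{-4}$ is finite. Thus $\mathbb E\varepsilon^2\le C/\alpha^2$ for $k\ge5$.

By linear regression, each further observation decreases the conditional mean squared error by at least
$$
\mathbb E_a\frac{\|\Sigma a\|^2}{\langle a,\Sigma a\rangle}\ge\frac{(\mathbb E_a\|\Sigma a\|)^2}{\operatorname{tr}\Sigma}\ge c\,\frac{\operatorname{tr}\Sigma^2}{\varepsilon^2}.
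$$
Hence some $5\le k\le5+\sqrt d$ satisfies $\mathbb E[\operatorname{tr}\Sigma^2/\varepsilon^2]\le C/(\alpha^2\sqrt d)$. Fix this $k$.

Call the posterior *flat* if $\operatorname{tr}\Sigma^2\le d^{-1/4}\varepsilon^4$. Then $\mathbb E[\varepsilon^2;\text{ not flat}]=o(\alpha^{-2})$. By Hölder's inequality, $X=\alpha(1+\rho)^{-1/2}$ is bounded in $L^{3/2}$, and $\mathbb E[X;\text{ not flat}]\to0$.

**Step 2: Concentration.** Under a log-concave law with covariance $\Sigma$, every 1-Lipschitz function has variance at most $C\sqrt{\operatorname{tr}\Sigma^2}$ (Lee and Vempala, 2017). For a flat posterior this is $o(\varepsilon^2)$. Hence $\|\Theta-m\|/\varepsilon\to1$.

Moreover, for every unit $u$, the posterior mean of $\|P_u^\perp\Theta\|^2$ is at least $\varepsilon^2-\|\Sigma\|_{\rm op}$. Thus any estimator satisfies
$$
\sin\angle(\hat\theta,\theta)\ge(1-o(1))(1+\rho)^{-1/2}\tag{18}
$$
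on the flat event, outside an event of probability $o(1)$.

Apply (18) to Theorem 4.3, with $L=\lfloor d^{1/4}\rfloor$ and $\eta\to0$ slowly. Since $n\le e^d$, (3) gives $e_L/e_\infty\to1$. It follows that $\rho\ge(1-o(1))\rho_\infty$ on the flat event, again up to probability $o(1)$. We need the reverse inequality.

**Step 3: An identity.** Add one example, and mark the new posterior by a subscript $+$. Its density is proportional to $e^{-d\|\Theta\|^2/2}$ on a polyhedron of dimension $d-k$. The divergence theorem, applied to this density times $\Theta-m_+$, gives
$$
d-k-d\varepsilon_+^2=\sum_{i=1}^{n+1}p_i(0)\langle z_i,m_+\rangle.
$$
Here $p_i(0)$ is the right limit at zero of the posterior density of $\langle z_i,\Theta\rangle$.

Let $x$ be the new feature, and let $p$ be the density of $S=\langle x,\Theta\rangle$ under the old posterior. Averaging the last summand over its label gives
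$$
T=p(0)\big(\mathbb E[S\mid S>0]+\mathbb E[-S\mid S<0]\big),
$$
with $T=0$ if either side has no mass. Exchangeability and $\mathbb E\varepsilon_+^2\le\mathbb E\varepsilon^2$ now yield
$$
1-k/d\le\mathbb E\varepsilon^2+(\alpha+1/d)\,\mathbb ET.
$$

**Step 4: Evaluating $T$.** A log-concave variable with mean $a$ and standard deviation $\sigma$ has $p(0)\le C\sigma^{-1}e^{-c|a|/\sigma}$. Its mean residual life is nonincreasing, so both conditional means in $T$ are at most $|a|+C\sigma$. Thus $T\le Ce^{-c|a|/\sigma}$.

Split $x$ into its coordinate $x_\parallel$ along $m$ and the remainder $x_\perp$. Put $\sigma_\perp^2=\langle x_\perp,\Sigma x_\perp\rangle$, so $\mathbb E_x\sigma_\perp^2\le\varepsilon^2$. Then
$$
T\le Ce^{-c\|m\||x_\parallel|/\sigma_\perp}+Ce^{-c\|m\|/\|\Sigma\|_{\rm op}^{1/2}}.
$$
In particular, $\alpha\,\mathbb E_xT\le CX$.

Along any sequence of flat posteriors, $(\Theta-m)/\varepsilon$ has norm tending to one, and two independent copies have inner product tending to zero. Its projection on a Gaussian vector therefore converges weakly to $N(0,1)$, in probability over that vector (Diaconis and Freedman, 1984). The contribution of any bounded $x_\parallel$ vanishes. For log-concave laws, this convergence implies convergence of densities and moments.

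For Gaussian $S$ with $a/\sigma=\omega$, we have $T=\phi(\omega)(\lambda(\omega)+\lambda(-\omega))$. Integrate in the variable $\sqrt{1+\rho}\,x_\parallel$. For $\rho\le1$, the Gaussian density provides domination. For $\rho\ge1$, the first term in the last display does so, and the second is $o(\rho^{-1/2})$. Hence, uniformly over flat posteriors,
$$
\mathbb E_xT=(1+o(1))\,2\,\mathbb E\big[(\phi\lambda)(\sqrt\rho\,g)\big]=(1+o(1))\frac{F(\rho)}{1+\rho}.
$$

**Step 5: Conclusion.** Steps 1, 3 and 4 give
$$
\mathbb E[J;\text{ flat}]\ge1-o(1),\qquad J=\frac{1+\alpha F(\rho)}{1+\rho}\le1+CX.
$$
The variables $J$ are uniformly integrable. By Step 2, $J\le1+o(1)$ on the flat event, up to probability $o(1)$.

If $\rho\ge(1+\eta)\rho_\infty$, Lemma E.1 gives $\alpha F(\rho)\le\sqrt{\rho\rho_\infty}$, so $J$ is bounded away from one. Therefore, for every $\eta>0$, with probability tending to one the posterior is flat and $\rho\le(1+\eta)\rho_\infty$. Since $e_\infty$ is bounded away from $\pi/2$, (18) proves the theorem. ∎

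## E Technical lemmas

**Lemma E.1.** The function $F$ is increasing. For $b\ge1$ and $0\le\delta\le1$,
$$
\tfrac2\pi\sqrt{1+\rho}\le F(\rho)\le\kappa\sqrt{1+\rho},\qquad F(b\rho)\le\sqrt b\,F(\rho),\qquad F(\delta^2)\le e^\delta F(0).
$$
Relations (3) and (4) hold. Moreover, let $\omega=\sqrt q(\sqrt\rho\,t+g)$, with $t$ half-normal and $g$ an independent standard normal variable. For $k\ge1$,
$$
\mathbb E\lambda(\omega)^k=2\,\mathbb E\big[(\phi\lambda^{k-1})(\sqrt\rho\,g)\big]=\sqrt{\frac2{\pi(1+\rho)}}\;\mathbb E\lambda(\sqrt q\,g)^{k-1}.\tag{19}
$$

*Proof.* Write $F(\rho)=\Lambda(q)\sqrt{1+\rho}$. The function $\lambda$ is convex, with $-1<\lambda'<0$ (Sampford, 1953). Hence
$$
0\le\Lambda'(q)=\frac{\mathbb E[g\lambda'(\sqrt q\,g)]}{\sqrt{2\pi q}}\le\frac1{2\pi\sqrt q}.
$$
Together with $\Lambda(0)=2/\pi$ and $\Lambda(1)=\kappa$, this proves monotonicity and the first and third bounds. The second follows from
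$$
\frac{d\log F}{d\log\rho}=\frac q2+q(1-q)\frac{\Lambda'(q)}{\Lambda(q)}\le\frac q2+\frac{1-q}4\le\frac12.
$$

Thus recursion (2) contracts by a factor $1/2$ in $\log\rho$. It increases to a unique fixed point, and $\rho_\infty/\rho_L\le(\rho_\infty/\rho_1)^{2^{1-L}}$. Induction also gives
$$
(2\alpha/\pi)^{2-2^{1-L}}\le\rho_L\le(1+\kappa\alpha)^{2-2^{1-L}}-1.
$$
These facts prove (3). As $\alpha\to\infty$, uniformly in $l\ge1$,
$$
\log\rho_{l+1}=\log(\kappa\alpha)+\tfrac12\log\rho_l+o(1),
$$
which proves (4).

Finally, if $t$ were standard normal, $\omega$ would be $N(0,\rho)$ and $\mathbb P(t>0\mid\omega)=\Phi(\omega)$. Conditioning on $t>0$ therefore reweights this law by $2\Phi$. This is the first equality in (19). Completing the square gives the second. ∎

**Lemma E.2.** Let $X$ have density $e^{-V}$, where $V-b\|\cdot\|^2/2$ is convex and may take the value $+\infty$. Let $W$ be spanned by at most $N$ orthonormal vectors $w_j$, each chosen using independent randomness and the earlier values $\langle w_k,X\rangle$. Then
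$$
\mathbb E\|P_W(X-\mathbb EX)\|^2\le4N/b.
$$

*Proof.* Rescale so that $b=1$, and consider one measurement $S=\langle w,X\rangle$. Let $p$ be its density and $m(s)=\mathbb E[X\mid S=s]$. For any vector $a$, strong convexity gives
$$
e^{-V((x+x')/2)}\ge e^{-\|a\|^2/2}\big(e^{-V(x)+\langle a,x\rangle}\big)^{1/2}\big(e^{-V(x')-\langle a,x'\rangle}\big)^{1/2}.
$$
Apply the Prékopa–Leindler inequality to the sections $S=s$ and $S=s'$. Jensen's inequality with $a=(m(s)-m(s'))/2$ then yields
$$
p\Big(\frac{s+s'}2\Big)\ge\sqrt{p(s)p(s')}\;e^{\|m(s)-m(s')\|^2/8}.
$$
A one-dimensional log-concave density satisfies $\mathbb E\log(\|p\|_\infty/p(S))\le1$ (Bobkov and Madiman, 2011). Averaging over independent $s,s'$ therefore gives $\mathbb E\|m(S)-\mathbb EX\|^2\le4$.

Conditioning on a hyperplane preserves the convexity assumption. Successive posterior means form a martingale, so the final mean $m_N$ satisfies $\mathbb E\|m_N-\mathbb EX\|^2\le4N$. Since $P_WX=P_Wm_N$, the claim follows. ∎
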